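\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{condition}{Condition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\lambda}
\newcommand{\Lb}{\mathcal{L}_\beta}
\newcommand{\hx}{\hat{x}}
\newcommand{\hy}{\hat{y}}
\newcommand{\hla}{\hat{\lambda}}

\begin{document}

\title{A Short Convergence Proof for the Variable Metric Semi-Proximal ADMM and Its BFGS Variant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The subproblems of the alternating direction method of multipliers (ADMM) can be made cheaper by semidefinite proximal terms that change with the iteration. Gu and Yamashita generated such terms by the BFGS update, and showed that the iterates converge to a KKT point if the relative growth of the proximal matrices is summable. In this paper, we prove their theorem in about one page, starting from the optimality conditions of the subproblems. We measure the distance to a solution at the usual iterate $(x^k,y^k,\la^k)$, but take limits along the shifted triple $(x^{k+1},y^k,\la^k)$. As a result, the proof needs no estimate of $\|y^{k+1}-y^k\|$ and no theory of degenerate resolvents. It also allows the proximal matrices of both subproblems to vary.
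\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the problem
\begin{equation}\label{cp}
\begin{array}{ll}
\text{minimize} & f(x)+g(y)\\
\text{subject to} & x-y=0,\quad x,y\in\R^n,
\end{array}
\end{equation}
where $f,g:\R^n\to\R\cup\{\infty\}$ are closed proper convex functions. The choice $f(x)=\frac12\|Ax-b\|^2$ gives regularized least squares problems, among them the LASSO. For $\beta>0$, the augmented Lagrangian of \eqref{cp} is
\[
\Lb(x,y,\la)=f(x)+g(y)-\langle\la,x-y\rangle+\frac{\beta}{2}\|x-y\|^2 .
\]

The ADMM of Glowinski and Marrocco \cite{GM75} and Gabay and Mercier \cite{GM76} minimizes $\Lb$ in $x$ and in $y$ in turn, and then updates $\la$. Eckstein \cite{E94} added proximal terms, He et al.\ \cite{HLHY} let them depend on the iteration, and Fazel et al.\ \cite{FPST} analyzed fixed semidefinite ones. The variable metric semi-proximal ADMM (VMSP-ADMM) reads
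\begin{subequations}\label{admm}
\begin{align}
x^{k+1}&=\arg\min_x\ \Lb(x,y^k,\la^k)+\tfrac12\|x-x^k\|_{T_k}^2,\label{admm:x}\\
y^{k+1}&=\arg\min_y\ \Lb(x^{k+1},y,\la^k)+\tfrac12\|y-y^k\|_{S_k}^2,\label{admm:y}\\
\la^{k+1}&=\la^k-\beta(x^{k+1}-y^{k+1}),\label{admm:l}
\end{align}
\end{subequations}
where $T_k,S_k\succeq0$. Both objectives are closed and strongly convex, so the iterates are well defined. The main theorem of Gu and Yamashita \cite[Theorem 2.3]{GY} says that they converge to a KKT point when $S_k$ is constant and $T_{k+1}\preceq(1+\gamma_k)T_k$ with $\gamma_k\ge0$ summable. The convergence of their ADMM with the BFGS update \cite[Theorem 2.5]{GY} is a special case.

Results of this kind have been proved in two main ways. The first starts from the contraction inequality of \cite{HLHY} and shows that the KKT residual of $(x^k,y^k,\la^k)$ tends to zero. That residual involves $y^{k+1}-y^k$, which the inequality controls only in the seminorm of $S_k$. Banert et al.\ \cite[Section 2]{BBC} discuss this obstacle in detail. In \cite{GY}, both the inequality and a residual bound are quoted from \cite{HLHY}, where the proximal matrices are positive definite. The usual treatment of singular matrices compares two consecutive $y$-subproblems and adds a memory term to the Lyapunov function \cite{FPST,GY2}. For nonincreasing metrics, Bo\c{t} and Csetnek \cite[Theorem 9]{BC} distinguish three cases, assuming that $T_k$ or $S_k$ is uniformly positive definite or that $2S_{k+1}\succeq S_k$.

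The second way reorders the updates cyclically, so that $(x^{k+1},y^k,\la^k)$ becomes the iterate of a proximal point method with a singular metric; see Cai et al.\ \cite{CGHY} and, for fixed semidefinite proximal terms, Sun et al.\ \cite{SYZZ}. The residual is now easy to handle, but the metric does not control the iterates, and one needs the theory of degenerate proximal point methods \cite{BCLN}. Its variable metric version by Lorenz et al.\ \cite[Corollary 2.7]{LMN} requires uniformly Lipschitz resolvents and metrics with summable differences. The recent version by Li et al.\ \cite{LRS} assumes a common kernel and two-sided bounds between consecutive metrics.

We take the contraction inequality from the first approach and the shifted triple from the second. Neither is new, and our last step is the standard quasi-Fej\'er argument \cite{CV}, which is also used in \cite{GY}. Our observation is that each of the two ingredients makes the difficult part of the other approach unnecessary. This gives the following contributions.
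\begin{itemize}
\item[1.] We obtain a short and complete proof of \cite[Theorem 2.3]{GY}. Its only estimate on the iteration is the contraction inequality, which we derive from three displayed relations.
\item[2.] The same proof covers a variable $S_k$ under the same one-sided condition as $T_k$, with no case distinction.
\end{itemize}

Section \ref{sec:conv} recalls the BFGS construction and states the convergence theorems, and Section \ref{sec:end} concludes. The main proof is in Appendix \ref{app}. It does not depend on the material about BFGS.

\medskip
\noindent\textbf{Notations:} The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\preceq$ is the semidefinite order on symmetric matrices. For $G\succeq0$, $\|G\|$ is the spectral norm and $\|z\|_G=\langle Gz,z\rangle^{1/2}$ is the associated seminorm. Thus $\|Gz\|^2\le\|G\|\,\|z\|_G^2$.

\section{ADMM with the BFGS update and its convergence}\label{sec:conv}

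We begin with the matrices that motivate the theorem, and then turn to general $f$ and $T_k$.

\subsection{Construction of the proximal matrix $T_k$}

Let $f(x)=\frac12\|Ax-b\|^2$, and let $M=A^\top A+\beta I\succ0$ be the Hessian of $\Lb$ in $x$. For $s\ne0$ and $l=Ms$, the BFGS update of an approximation $H$ of $M^{-1}$ is
\begin{equation}\label{bfgs}
H_{\rm next}=V^\top HV+\frac{ss^\top}{s^\top l},\qquad V=I-\frac{ls^\top}{s^\top l}.
\end{equation}
It preserves positive definiteness, since $s^\top l>0$ and $Vz=z$ whenever $s^\top z=0$.

The method ADM-BFGS of \cite{GY} starts from $0\prec H_0\preceq M^{-1}$. Each $H_k$ results from $H_0$ by finitely many updates \eqref{bfgs} along earlier nonzero steps $s=x^{i+1}-x^i$; the limited memory version (L-BFGS) uses only the latest ones. The method computes
\begin{equation}\label{xstep}
x^{k+1}=x^k+H_k(\la^k+\beta y^k+A^\top b-Mx^k),
\end{equation}
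followed by \eqref{admm:y} with a constant $S_k=S\succeq0$, and by \eqref{admm:l}. Its proximal matrix is $T_k=H_k^{-1}-M$.

\subsection{Semidefiniteness of the proximal matrix $T_k$}

The next statement is \cite[Theorem 2.2]{GY}. Order preservation of this kind goes back to Fletcher \cite{F70}. For completeness we derive it from a known identity for the error of the update (see, e.g., \cite{GR}).

\begin{theorem}\label{thm:bfgs}
If $H\preceq M^{-1}$, then the matrix \eqref{bfgs} satisfies $H_{\rm next}\preceq M^{-1}$.
\end{theorem}
\begin{proof}
Since $M^{-1}l=s$, multiplying out gives $V^\top M^{-1}V=M^{-1}-ss^\top/(s^\top l)$. Hence
\[
M^{-1}-H_{\rm next}=V^\top(M^{-1}-H)V\succeq0. \qedhere
\]
\end{proof}

By induction, ADM-BFGS has $0\prec H_k\preceq M^{-1}$, and so $T_k\succeq0$, for every $k$.

\subsection{Global convergence of VMSP-ADMM and ADM-BFGS}

Let $f$ again be any closed proper convex function. The set of KKT points of \eqref{cp} is
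\[
\Omega^*=\{(x^*,y^*,\la^*)\mid x^*=y^*,\ \la^*\in\partial f(x^*),\ -\la^*\in\partial g(y^*)\}.
\]

\begin{condition}\label{cond}
There are numbers $\gamma_k\ge0$ such that
\begin{itemize}
\item[\rm(i)] $0\preceq T_{k+1}\preceq(1+\gamma_k)T_k$ and $0\preceq S_{k+1}\preceq(1+\gamma_k)S_k$ for all $k\ge0$;
\item[\rm(ii)] $\sum_{k=0}^\infty\gamma_k<\infty$.
\end{itemize}
\end{condition}

In \cite{GY}, $S_k$ is constant and the lower bound in (i) is written $T\preceq T_{k+1}$ for some $T\succeq0$. Those hypotheses imply Condition \ref{cond}, so the following theorem contains \cite[Theorem 2.3]{GY}.

\begin{theorem}\label{thm:main}
Suppose that $\Omega^*\neq\emptyset$ and that Condition \ref{cond} holds. Then, from any starting point, the iterates $(x^k,y^k,\la^k)$ of \eqref{admm} converge to a point of $\Omega^*$.
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{app}.
\end{proof}

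\begin{remark}
Closedness of $f$ and $g$ is implicit in \cite{GY}, where it enters through the semicontinuity of the subdifferentials. It cannot be omitted. On $\R^2$, let $f(x)=x_2^2/2$ and let $g$ be the indicator function of the convex set $\{y\mid y_2>0\}\cup\{(1,0)\}$. Then $x^*=y^*=(1,0)$, $\la^*=0$ is a KKT point. However, for $\beta=1$ and $T_k=S_k=0$, the points $x^k=y^k=(0,2^{-k})$, $\la^k=0$ satisfy \eqref{admm}, and $g(\lim y^k)=\infty$.
\end{remark}

We now recover \cite[Theorem 2.5]{GY}.

\begin{theorem}\label{thm:adm}
Let $f(x)=\frac12\|Ax-b\|^2$ and $\Omega^*\ne\emptyset$. If the matrices $T_k$ produced by the BFGS or L-BFGS update satisfy Condition \ref{cond}, then the iterates of ADM-BFGS converge to a point of $\Omega^*$.
\end{theorem}
\begin{proof}
The solution of \eqref{admm:x} is characterized by $Mx-A^\top b-\la^k-\beta y^k+T_k(x-x^k)=0$. As $M+T_k=H_k^{-1}$, it equals \eqref{xstep}. Thus ADM-BFGS is an instance of \eqref{admm}, and Theorem \ref{thm:main} applies.
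\end{proof}

\section{Conclusions}\label{sec:end}

The classical contraction inequality alone yields the convergence of VMSP-ADMM. It bounds $(y^k,\la^k)$, and the terms that it forces to zero are those by which $(x^{k+1},y^k,\la^k)$ fails to be a KKT point. The limit $y^{k+1}-y^k\to0$ is then a consequence of the theorem and need not be proved on the way. As in \cite{GY}, Condition \ref{cond} is a hypothesis in Theorem \ref{thm:adm}; we do not claim that the unmodified BFGS update satisfies it.

\clearpage
\appendix
\section{Proof of convergence of VMSP-ADMM}\label{app}

We use two elementary properties of the subdifferential of a closed proper convex function. It is monotone (add two subgradient inequalities), and its graph is closed (pass to the limit in the subgradient inequality, using lower semicontinuity).

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Dividing $f$, $g$, $T_k$, $S_k$ and all multipliers by $\beta$, we may assume that $\beta=1$. The optimality conditions of \eqref{admm:x} and \eqref{admm:y} are then
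\begin{equation}\label{opt}
\begin{aligned}
p^{k+1}&:=\la^k+(y^k-x^{k+1})+T_k(x^k-x^{k+1})\in\partial f(x^{k+1}),\\
q^{k+1}&:=-\la^{k+1}+S_k(y^k-y^{k+1})\in\partial g(y^{k+1}).
\end{aligned}
\end{equation}
Given any $(x^*,y^*,\la^*)\in\Omega^*$, write $\hx^k=x^k-x^*$, $\hy^k=y^k-y^*$, $\hla^k=\la^k-\la^*$, and
\begin{align*}
E_k&=\|\hx^k\|_{T_k}^2+\|\hy^k\|_{S_k}^2+\|\hy^k\|^2+\|\hla^k\|^2,\\
R_k&=\|x^k-x^{k+1}\|_{T_k}^2+\|y^k-y^{k+1}\|_{S_k}^2+\|y^k-x^{k+1}\|^2 .
\end{align*}

\emph{First we derive the contraction inequality.} Monotonicity, the equality $x^*=y^*$, and the identity $2\langle G(u-v),v\rangle=\|u\|_G^2-\|v\|_G^2-\|u-v\|_G^2$ give
\begin{align*}
0\le2\langle p^{k+1}-\la^*,\hx^{k+1}\rangle
&=2\langle\hla^k,\hx^{k+1}\rangle+\|\hy^k\|^2-\|\hx^{k+1}\|^2-\|y^k-x^{k+1}\|^2\\
&\qquad+\|\hx^k\|_{T_k}^2-\|\hx^{k+1}\|_{T_k}^2-\|x^k-x^{k+1}\|_{T_k}^2,\\
0\le2\langle q^{k+1}+\la^*,\hy^{k+1}\rangle
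&=-2\langle\hla^{k+1},\hy^{k+1}\rangle+\|\hy^k\|_{S_k}^2-\|\hy^{k+1}\|_{S_k}^2-\|y^k-y^{k+1}\|_{S_k}^2 .
\end{align*}
By \eqref{admm:l}, we also have
\[
0=\|\hla^k-\hx^{k+1}\|^2-\|\hla^{k+1}-\hy^{k+1}\|^2 .
\]
Expand these two squares and add the three relations. The inner products on the right and the terms $\|\hx^{k+1}\|^2$ cancel, which leaves
\begin{equation}\label{key}
E_k-R_k\ \ge\ \|\hx^{k+1}\|_{T_k}^2+\|\hy^{k+1}\|_{S_k}^2+\|\hy^{k+1}\|^2+\|\hla^{k+1}\|^2\ \ge\ \frac{E_{k+1}}{1+\gamma_k},
\end{equation}
the last step by Condition \ref{cond}\,(i).

\emph{Next we let $k\to\infty$.} By Condition \ref{cond}\,(ii), the products $\pi_k=\prod_{i<k}(1+\gamma_i)$ have a finite limit. By \eqref{key}, $E_k/\pi_k$ is nonincreasing. Hence $E_k$ converges, whichever KKT point was chosen, and $R_k\le E_k-E_{k+1}/(1+\gamma_k)\to0$. The matrices $T_k\preceq\pi_kT_0$ and $S_k\preceq\pi_kS_0$ are bounded, so \eqref{opt} and $\|Gz\|^2\le\|G\|\,\|z\|_G^2$ yield
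\begin{equation}\label{lim}
x^{k+1}-y^k\to0,\qquad p^{k+1}-\la^k\to0,\qquad q^k+\la^k\to0 .
\end{equation}

\emph{Finally we identify the limit.} Since $E_k$ is bounded, $(y^k,\la^k)$ tends to some $(\bar y,\bar\la)$ along an infinite set $K$ of indices. By \eqref{lim},
\[
(x^{k+1},p^{k+1})\to(\bar y,\bar\la)\quad\text{and}\quad(y^k,q^k)\to(\bar y,-\bar\la)\qquad(k\in K).
\]
These pairs lie in the closed graphs of $\partial f$ and $\partial g$, respectively, so $(\bar y,\bar y,\bar\la)\in\Omega^*$. Use this KKT point in the definition of $E_k$. Along $K$, the vectors $\hx^{k+1}$, $\hy^k$, $\hla^k$ tend to $0$, and so does $\|\hx^k\|_{T_k}\le R_k^{1/2}+\|\hx^{k+1}\|_{T_k}$. Thus the convergent sequence $E_k$ has limit $0$. It follows that $y^k\to\bar y$ and $\la^k\to\bar\la$ along the whole sequence, and \eqref{lim} gives $x^k\to\bar y$.
\end{proof}

\end{document}
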